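# First-Moment MCAR with Learned Imputers: Sharp Limits on Confidence Intervals for a Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Imputation-powered inference (IPI) remains valid when data are not missing completely at random (MCAR), provided the imputer satisfies one moment condition per missingness pattern. We determine what this relaxation, called first-moment MCAR, is worth when the imputer must be learned. We study the complete-case mean of a bounded response, with finitely many patterns that hide the response, proportional sample sizes, and densities bounded above and below.

Existing theory imposes the moment condition on the fitted imputers. For nonparametrically consistent learners, we show that this forces the observed data to have an MCAR law. We therefore impose it only on the regression functions being learned, which have known smoothness $\beta$.

Among intervals that are uniformly valid in this model, we find the shortest length attainable with probability tending to one. At a smooth interior MCAR law, it is the length of power-tuned IPI **restricted to the patterns that observe fewer than $4\beta$ features**. No diagnostic can recover the other patterns. A pattern with $d_r<4\beta$ features keeps its full value under vanishing departures from MCAR of smaller order than $n^{\beta/d_r-1/2}$, and has no worst-case value under departures of larger order. An undersmoothed imputer and a multiscale diagnostic attain these limits.

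## 1 Introduction

Zhao and Candès [1] introduced IPI for blockwise missing data. The method imputes the partially observed rows, and estimates the resulting bias by masking and re-imputing the complete rows. Its validity does not need MCAR. It suffices that, for each pattern, the imputed score has the same mean in these two groups of rows. The authors call this first-moment MCAR, propose diagnostics for it, and extend it to a cross-fitted method (CIPI) in which the imputer is learned from the data.

For a fixed imputer, this is far weaker than MCAR. For a learned imputer, one must say which imputer satisfies the condition. The CIPI theorem requires an exact identity for the random fitted imputers. A more natural requirement concerns the ideal imputer to which they converge. The fitted imputer then violates the condition slightly, and one may hope that a diagnostic will detect when this matters.

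We determine when that hope is justified, for means in the model of Section 2. There are three results.

1. **The existing assumption is rigid.** For a nonparametrically consistent learner, the fold-wise assumption of [1] implies that the observed data have an MCAR law (Proposition 1).
2. **Some patterns cannot be used.** Suppose the ideal imputers have smoothness $\beta$ and satisfy first-moment MCAR. A pattern that observes $d_r\ge4\beta$ features cannot reduce the high-probability length of a uniformly valid interval. This holds even when the data happen to be MCAR, and even when the ideal imputer is known to almost parametric accuracy (Theorem 1).
3. **The other patterns can be used in full.** If $d_r<4\beta$, a multiscale diagnostic gives uniform validity and retains the oracle IPI gain under MCAR (Theorem 2). It needs no smoothness of the missingness mechanism. The two theorems also identify the order of the departures from MCAR that this gain can tolerate.

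The upper and lower bounds agree in their leading constants, for any fixed collection of such patterns, nested or not.

## 2 Problem set-up

**Data and missingness patterns.** A row consists of features $U\in[0,1]^d$ and a response $Y\in[0,1]$. Pattern $r\in[R]$ hides $Y$ and reveals $U_{S_r}$. The sets $S_r\subseteq[d]$ are distinct and nonempty, and $d_r=|S_r|$.

We condition on the pattern counts, which gives $R+1$ independent i.i.d. samples:

- There are $n$ complete rows, with density $p(u,y)$ relative to $du\,\mu(dy)$. Here $\mu$ is a fixed nondegenerate probability measure on $[0,1]$, so both binary and continuous responses are covered.
- There are $\tilde N_r$ rows of pattern $r$, with Lebesgue density $q_r$, where $\tilde N_r/n\to\nu_r\in(0,\infty)$.

Write $\mathsf P=(p,q_1,\dots,q_R)$, and let $\mathbb P_n$ and $\mathbb P_{\tilde N_r}$ denote sample means. Let $p_r$ be the density of $U_{S_r}$ among complete rows, and put $w_r=q_r/p_r$. The observed data have an MCAR law exactly when every $w_r\equiv1$. Norms $\|\cdot\|_2$ and inner products refer to Lebesgue measure.

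**Object of inference.** As in [1, Section 5], the target belongs to the fully observed subpopulation. It is $\theta=E_p[Y]$.

**Ideal imputers.** The ideal imputer for pattern $r$ is $f_r(U_{S_r})=E_p[Y\mid U_{S_r}]$. We measure its smoothness by the Hölder–Zygmund norm
$$\|f\|_\beta=\|f\|_\infty+\sup_{u,x}|x|^{-\beta}\,\big|\Delta_x^{\lfloor\beta\rfloor+1}f(u)\big|,$$
where $\Delta_x$ is the forward difference and all points involved lie in the cube. For noninteger $\beta$, this is equivalent to the Hölder norm. Put $\gamma_r=\beta/d_r$.

**Assumption 1 (First-moment MCAR for the ideal imputers).** For known $\beta>0$ and $L>1$, and for every $r$,
$$L^{-1}\le p,\,q_r\le L,\qquad \|f_r\|_\beta\le L,\qquad \operatorname{Var}_{q_r}(f_r)\ge L^{-1},\tag{1}$$
$$\int f_r\,q_r=\theta.\tag{2}$$

Let $\mathcal M$ be the set of these laws. Equation (2) is Assumption 2 of [1] applied to $f_r$. If $f_r$ is also the regression function in pattern $r$, it says that the missing and observed responses have the same mean. The densities may be arbitrarily rough.

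A law in $\mathcal M$ is *smooth interior* if (1) holds with a smaller constant than $L$ and its densities have bounded derivatives of each order in $u$.

**Validity.** A sequence of intervals $C_n$ is *honest* if
$$\liminf_n\ \inf_{\mathsf P\in\mathcal M}\mathsf P(\theta\in C_n)\ge1-\alpha .$$
The interval may be any function of the data. In particular, it may train imputers and act on diagnostics.

## 3 Related work

**Prediction- and imputation-powered inference.** IPI builds on prediction-powered inference, power tuning and cross-prediction [2–4]. Efficiency is studied in [5] for one pattern and in [6, 7] for non-monotone patterns. Those results assume MCAR, missingness at random, or a known or parametric distribution shift. They do not cover the single moment restriction (2).

**Semiparametric lower bounds.** Robins et al. [8] show that root-$n$ estimation of a missing-at-random mean requires the *average* smoothness of the regression and the propensity to be at least $d/4$. With no propensity smoothness, this becomes $\beta\ge d/2$. Balakrishnan et al. [9] give related bounds for black-box nuisance estimates.

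Our construction uses the device from [8] of perturbing two functions with common random signs, together with Ingster's second-moment method [10]. Our question is different: we ask for coverage everywhere and short length near a specified law. The resulting threshold is $d/4$ for the regression function *alone*.

**Diagnostics and adaptive intervals.** Hausman pretests can distort inference [11], and there are general limits on adapting interval length to a favorable submodel [12–14]. The expected-length argument below is Pratt's [12]. Liu et al. [15] use higher-order statistics to detect bias in doubly robust intervals. Their tests can refute validity but do not certify it.

Our diagnostic is a kernel two-sample statistic [16] with an unbounded kernel. An elbow at $d/4$ is already known for two-sample testing under smooth adversarial losses [17]. Undersmoothing with cross-fitting is also an established technique [18]. To our knowledge, the exact limits on interval length under first-moment MCAR are new.

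## 4 Limits of first-moment MCAR

### 4.1 The fold-wise assumption

For a mean, the first part of Assumption 7 in [1] reads
$$\frac1K\sum_{k=1}^K\int \hat f_r^{(k)}\,(q_r-p_r)=0\quad\text{almost surely},\tag{3}$$
where $\hat f_r^{(k)}$ is trained outside fold $k$.

**Proposition 1 (Rigidity).** Fix $K$ and $r$. Suppose each $\hat f_r^{(k)}$ converges in $L^1$, in probability, to $f_r$ at every law with $\|f_r\|_\beta<\infty$ and densities bounded away from zero and infinity. If (3) holds at one such law for infinitely many $n$, then $q_r=p_r$ at that law.

The proof is in Appendix A. The proposition covers, for example, every universally consistent regression method trained on the complete cases. For these learners, a guarantee beyond MCAR must weaken (3), and Assumption 1 does so.

### 4.2 A lower bound for all honest intervals

**Definition 1 (Variance of a set of patterns).** Let $g_r=Y-w_r(Y-f_r)$. For $G\subseteq[R]$, define
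$$\Sigma_{\mathsf P}(G)=\min_{\lambda\in\mathbb R^G}\Big\{\operatorname{Var}_p\Big(Y-\sum_{r\in G}\lambda_rg_r\Big)+\sum_{r\in G}\frac{\lambda_r^2}{\nu_r}\operatorname{Var}_{q_r}(f_r)\Big\}.\tag{4}$$

Under MCAR, $g_r=f_r$. Then (4) is the power-tuned IPI variance of [1], computed with the ideal imputers and only the patterns in $G$. Our $\lambda_r$ is their $\lambda_r/R$. Away from MCAR, $g_r$ includes the usual correction for an estimated regression [19]. The complete-case variance is $\Sigma_{\mathsf P}(\varnothing)$.

We ask for an interval that is short throughout a neighborhood of radius $\rho_n\to0$. The choice $\rho_n=0$ is allowed.

**Definition 2 (Usable and lost patterns).** Pattern $r$ is

- *usable* if $\gamma_r>1/4$ and $\rho_n/n^{\gamma_r-1/2}\to0$;
- *lost* if $\gamma_r\le1/4$ or $\rho_n/n^{\gamma_r-1/2}\to\infty$.

**Theorem 1 (Lower bound).** Let $\mathsf P^\circ\in\mathcal M$ be smooth interior. Let $G$ be the set of patterns that are not lost, and put $\Sigma=\Sigma_{\mathsf P^\circ}(G)$. Define
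$$\mathcal N_n=\{\mathsf P\in\mathcal M:\ p=p^\circ,\ \max_r\|w_r-w_r^\circ\|_\infty\le\rho_n\}.$$
Every honest sequence $C_n$ satisfies the following.

**(a)** For each $\ell<2z_{1-\alpha/2}\sqrt\Sigma$,
$$\liminf_n\ \sup_{\mathsf P\in\mathcal N_n}\mathsf P(\sqrt n\,|C_n|>\ell)>0.$$

**(b)** With $\varphi$ the standard normal density,
$$\liminf_n\ \sup_{\mathsf P\in\mathcal N_n}\sqrt n\,E_{\mathsf P}|C_n|\ \ge\ 2\{(1-\alpha)z_{1-\alpha}+\varphi(z_{1-\alpha})\}\sqrt\Sigma .$$

**(c)** Suppose $\rho_n=0$, and let $\sqrt n\,\epsilon_n\to\infty$. Then (a) and (b) still hold if honesty is required only over the laws in $\mathcal M$ with $\max_r\|f_r-f_r^\circ\|_\infty\le\epsilon_n$.

The proof is in Appendix B. Part (c) shows that an accurate black box does not remove the obstruction. A pattern with $d_r\ge4\beta$ remains lost even if the analyst is given an imputer with guaranteed uniform error $n^{-1/2}\log\log n$.

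## 5 Guarded CIPI

The procedure takes deterministic *working ratios* $v_r:[0,1]^{S_r}\to[0,L^2]$. They specify where the interval should be short, and need not be correct. The choice $v_r\equiv1$ targets MCAR.

Fix a usable pattern $r$ and suppress its index where convenient. Level $l$ of the dyadic partition of $[0,1]^{S_r}$ has $k_l=2^{ld_r}$ cubes. Let $\Pi_l$ be the orthogonal projection onto functions that are polynomials of degree at most $\lfloor\beta\rfloor$ on each cube. Put
$$\bar\gamma=\min(\gamma_r,\tfrac12),\qquad \bar\rho=\max(\rho_n,n^{-1/4}),\qquad \omega=\frac{n^{\bar\gamma-1/2}}{\bar\rho},\qquad \bar\tau_r=\omega\bar\rho^{\,2}.$$
Usability gives $\omega\to\infty$. Let $l_0$ be the largest level with $k_{l_0}\le n/\sqrt\omega$.

### 5.1 An undersmoothed imputer

For a dyadic cube $I$, let $\phi_I$ be a vector of orthonormal polynomials spanning degree at most $\lfloor\beta\rfloor$ on $I$, extended by zero. Call $I$ *regular* if the training average of $\phi_I\phi_I^\top$ has spectrum in $[1/(2L),2L]$.

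At a point $u$, take the smallest regular cube that contains $u$ and has level at most $l_0$. Let $\hat f_r(u)$ be the least-squares polynomial fit to the complete training rows in that cube. If there is no such cube, set $\hat f_r(u)=0$.

### 5.2 Diagnostics

Put
$$\delta=q_r-v_rp_r,\qquad H=\sum_{l\ge l_0}(k_{l_0}/k_l)^{\bar\gamma+1/4}\,\Pi_l,\qquad \tau_r=\langle\delta,H\delta\rangle .$$
The kernel $H(u,u')$ is a finite sum whenever $u\ne u'$. Write $\tilde U_i$ for the pattern-$r$ rows and $U_i$ for the masked complete rows. An unbiased estimate of $\tau_r$ is
$$\hat\tau_r=\operatorname*{avg}_{i\ne j}H(\tilde U_i,\tilde U_j)-2\operatorname*{avg}_{i,j}v_r(U_j)H(\tilde U_i,U_j)+\operatorname*{avg}_{i\ne j}v_r(U_i)v_r(U_j)H(U_i,U_j).$$

The diagnostics of [1] examine the direction of the fitted imputer. This statistic examines all directions in which the imputer's *error* could lie. It is stable because $H$ is square integrable when $\bar\gamma>1/4$.

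**Algorithm 1 (Guarded CIPI interval).** Let $G$ be the set of usable patterns, and fix $K\ge2$.

1. Split each sample into $K$ nearly equal folds. On each row, evaluate the imputer $\hat f_r$ trained outside that row's fold. On complete rows, set $\hat g_r=Y-v_r(Y-\hat f_r)$.
2. Set $\hat\chi_r=\min\{1,\max(0,\,2-\hat\tau_r/\bar\tau_r)\}$.
3. Subject to $|\lambda_r|\le\hat\chi_r(L\tilde N_r/n)^{1/2}$, choose $\hat\lambda$ to minimize
$$\hat\Sigma(\lambda)=\widehat{\operatorname{Var}}_n\Big(Y-\sum_{r\in G}\lambda_r\hat g_r\Big)+\sum_{r\in G}\lambda_r^2\frac n{\tilde N_r}\widehat{\operatorname{Var}}_{\tilde N_r}(\hat f_r).$$
4. Return $C_n=[\hat\theta\pm z_{1-\alpha/2}\{\hat\Sigma(\hat\lambda)/n\}^{1/2}]$, where
$$\hat\theta=\mathbb P_nY+\sum_{r\in G}\hat\lambda_r\big(\mathbb P_{\tilde N_r}\hat f_r-\mathbb P_n\hat g_r\big).$$

The gradual cutoff in step 2 makes the weights asymptotically deterministic, even near the threshold. This avoids pretest distortion.

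**Theorem 2 (Validity and length).** Under Assumption 1, the coverage of Algorithm 1 tends to $1-\alpha$ uniformly over $\mathcal M$. Its interval is never longer than the complete-case Wald interval. Moreover,
$$\sqrt n\,|C_n|-2z_{1-\alpha/2}\sqrt{\Sigma_{\mathsf P}(G)}\ \longrightarrow\ 0$$
in probability, uniformly over $\mathsf P\in\mathcal M$ with $\max_{r\in G}\|w_r-v_r\|_2\le\rho_n$.

The proof is in Appendix C. Taking $v_r=w_r^\circ$ and combining the two theorems gives the exact answer.

**Corollary 1 (Optimal length).** Let $\mathsf P^\circ$ be smooth interior, and suppose each pattern is either usable or lost. Consider the numbers $\ell$ for which some honest sequence has $\sup_{\mathcal N_n}\mathsf P(\sqrt n|C_n|>\ell)\to0$. Their infimum is
$$2z_{1-\alpha/2}\sqrt{\Sigma_{\mathsf P^\circ}(G)},$$
where $G$ is the set of usable patterns. For $\rho_n=0$, this set is $\{r:d_r<4\beta\}$. The single procedure with $v_r\equiv1$ attains the bound at every smooth interior MCAR law.

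## 6 Examples

**Example 1: smoothness two.** For $\beta=2$, the results read as follows.

| Features observed by the pattern | Departures from MCAR that preserve its full value |
|---|---|
| at most 4 | any $\rho_n\to0$ |
| 5 | $\rho_n\ll n^{-1/10}$ |
| 6 | $\rho_n\ll n^{-1/6}$ |
| 7 | $\rho_n\ll n^{-3/14}$ |
| 8 or more | none: the pattern is lost even at $\rho_n=0$ |

The transition is abrupt. As $\gamma_r$ decreases to $1/4$, the tolerance exponent decreases only to $-1/4$. At $\gamma_r=1/4$, even radius zero fails.

**Example 2: one irrelevant feature.** Let $U$ be uniform and $Y$ binary, with $P(Y=1\mid U)=f(U_1)$ for a smooth $f$ taking values in $(0,1)$. Suppose $f$ explains 80% of the variance of $Y$. One MCAR pattern observes all of $U$, with $\nu_1=15$. Then
$$\Sigma(\{1\})=\Big(1-\tfrac{15}{16}\cdot\tfrac45\Big)\operatorname{Var}(Y)=\tfrac14\operatorname{Var}(Y).$$
Take $\beta=2$ and $L$ large. For $d=7$, Algorithm 1 is honest and quadruples the effective sample size. For $d=8$, no honest interval gains a fixed factor with probability tending to one. Measured by expected length, the gain of a 90% interval is then below $1.54$, by Theorem 1(b).

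**Example 3: a fixed departure from MCAR.** Take one pattern with $\operatorname{Var}_p(Y\mid U_{S_1})\equiv\sigma^2$. The objective in (4) becomes
$$\sigma^2+(1-\lambda)^2\operatorname{Var}_p(f_1)+\lambda^2\big\{\operatorname{Var}_{q_1}(f_1)/\nu_1+\sigma^2\chi^2(q_1\|p_1)\big\}.$$
The last term is absent from the variance formulas of [1]. By Theorem 1, it is an unavoidable cost of learning the imputer, however large $\beta$ is.

## 7 Discussion

These results do not contradict the theorems of [1]. They show how far the fold-wise assumption in those theorems can be weakened. In our model, it can be replaced by a condition on the ideal imputers, at no cost under MCAR, for exactly the patterns with $d_r<4\beta$. An analyst who is willing to assume MCAR outright faces no such restriction.

Means are M-estimands, so the lower bound also limits any general theory of M-estimation. The upper bound is proved only for means, for the imputer of Section 5.1, and with $\beta$ and $L$ known. We have not determined the optimal length in the critical window $\rho_n\asymp n^{\gamma_r-1/2}$, or whether the expected-length bound is attained.

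## Appendix A. Proof of Proposition 1

Let $e(y)=(y-E_\mu y)/\operatorname{Var}_\mu(y)$. This function is bounded, with $\int e\,d\mu=0$ and $\int ye\,d\mu=1$.

For a smooth function $\phi(u_{S_r})$ of small supremum norm, put $p'=p+e\,\phi\,p_r$ and leave all the $q_s$ unchanged. The new ideal imputer for pattern $r$ is $f_r+\phi$, and $p_r$ does not change.

The two sampling laws are mutually absolutely continuous for every $n$. Hence (3) also holds almost surely under the new law. Consistency at that law gives $\int(f_r+\phi)(q_r-p_r)=0$. Subtracting the case $\phi=0$ shows that $q_r-p_r$ is orthogonal to all smooth functions, so it vanishes. ∎

## Appendix B. Proof of Theorem 1

We construct a path that is least favorable when the lost patterns are unconstrained. We then restore their constraints by perturbations that the data cannot detect.

Constants may depend on $\mathsf P^\circ$ and on the fixed local parameter $t$. We repeatedly use the following consequence of the tensorization of Hellinger distance. If two densities are bounded below and have $L^2$ distance $\eta$, then samples of size $O(n)$ from them are within $C\sqrt n\,\eta$ in total variation.

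### B.1 The path

Evaluate $\theta$, $f_r$, $g_r$ and the minimizer $\lambda$ of (4) at $\mathsf P^\circ$, with $\lambda_r=0$ for $r\notin G$. Define the bounded, centered scores
$$h_0=Y-\theta-\sum_r\lambda_r(g_r-\theta),\qquad h_r=\lambda_r(f_r-\theta)/\nu_r,$$
and put $c_r=E_p[g_rh_0]-E_{q_r}[f_rh_r]$. The first-order conditions in (4) say that $c_r=0$ for $r\in G$. Consequently,
$$E_p[Yh_0]=E_ph_0^2+\sum_r\nu_rE_{q_r}h_r^2=\Sigma.\tag{5}$$

Set $p_t=p^\circ(1+th_0/\sqrt n)$ and $q_{r,t}=q_r^\circ(1+th_r/\sqrt n)$. Let $p_{r,t}$ and $f_{r,t}$ be the corresponding marginals and ideal imputers. The target is $\theta_t=\theta+t\Sigma/\sqrt n$.

For any law, call $\int f_rq_r-\theta$ its *gap* in pattern $r$. The derivative of $f_r$ along $h_0$ is $E_p[(Y-f_r)h_0\mid U_{S_r}]$. The derivative of the gap is therefore
$$E_{q_r}[f_rh_r]+E_p[w_r(Y-f_r)h_0]-E_p[Yh_0]=-c_r.$$
Thus the path has gap $-tc_r/\sqrt n+O(1/n)$.

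### B.2 Hidden perturbations

By [20], there is a function $\psi\in C^{\lfloor\beta\rfloor+1}$ with $\int\psi=0$, supported in $[0,T]$ for an integer $T$, such that the functions $2^{l/2}\psi(2^l\,\cdot-i)$ are orthonormal. For pattern $r$ and level $l$, take
$$\psi_j(u)=\prod_{i\in S_r}\psi(2^lu_i-Tj_i),\qquad 0\le j_i<\lfloor2^l/T\rfloor .$$
With $k=2^{ld_r}$, there are order $k$ such functions. They have disjoint supports up to boundaries, and $\|\psi_j\|_2^2=1/k$. They are orthogonal across levels. Each integrates to zero in every coordinate of $S_r$, so they are also orthogonal across patterns.

For each lost pattern, choose levels and amplitudes $(a,b)$ as follows.

**Type I: $\gamma_r\le1/4$.** Use the $J$ finest levels with $k\le n^2$. Here $J\to\infty$ slowly enough that all these levels have $k\ge n$. Set
$$a=J^{-1/4}k^{-1/4},\qquad b=J^{-3/4}k^{1/4}n^{-1/2}.$$

**Type II: $\gamma_r>1/4$.** Choose $b$ with $n^{\gamma_r-1/2}\ll b\ll\rho_n$, and set $a=n^{-1/2}/b=o(n^{-\gamma_r})$. Use a single level, with $k/n\to\infty$ slowly enough that $ak^{\gamma_r}\to0$.

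In both cases, taking sums and maxima over the levels used,
$$\sum ab=n^{-1/2},\qquad \sum(a+b)\to0,\qquad \max a\,2^{l\beta}\to0.\tag{6}$$

Let the $\xi_j$ be independent random signs, where $j$ now also records the pattern and level. Put $A_r=\sum_ja_j\xi_j\psi_j$ and $B_r=\sum_jb_j\xi_j\psi_j$, summing over the indices of pattern $r$. For $r\in G$, put $B_r=0$. Define $\mathsf P_{t,\xi}$ by the densities
$$p_t(u,y)+t\,e(y)\sum_{r\notin G}\kappa_rA_r(u)\qquad\text{and}\qquad q_{r,t}+B_r,$$
where $e$ is as in Appendix A and
$$\kappa_r=\frac{c_r}{\sqrt n\,\sum_ja_jb_j\int\psi_j^2/p_r^\circ}.$$
By (6), $\kappa_r$ is bounded. The perturbation changes neither the complete-case law of $U$ nor the target $\theta_t$. The ideal imputer for pattern $r$ becomes
$$f_{r,t}+t\sum_{s\notin G:\ S_s\subseteq S_r}\kappa_sA_s/p_{r,t}.\tag{7}$$

**Lemma 1.** With probability tending to one over $\xi$, the law $\mathsf P_{t,\xi}$ can be moved into $\mathcal M$ by changing only the $q_r$, each by $o(n^{-1/2})$ in supremum norm.

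*Proof.* We first check (1). By (6), all densities converge uniformly to those of $\mathsf P^\circ$. The level-$l$ part of $A_s/p_{r,t}$ has differences of order $\lfloor\beta\rfloor+1$ bounded by
$$Ca\min\{1,(2^l|x|)^{\lfloor\beta\rfloor+1}\}.$$
The sum over levels is at most $C|x|^\beta\max a2^{l\beta}$. Hence (7) converges to $f_r^\circ$ in $\|\cdot\|_\beta$, uniformly in $\xi$. So (1) holds with room to spare for large $n$.

Next, the perturbation adds the following quantity to the gap in pattern $r$, where $s$ ranges as in (7):
$$\int f_{r,t}B_r+t\sum_s\kappa_s\int\frac{A_sq_{r,t}}{p_{r,t}}+t\sum_s\kappa_s\int\frac{A_sB_r}{p_{r,t}}.$$
By the choice of $\kappa_r$, its mean is $tc_r/\sqrt n+O(1/n)$. This cancels the gap of the path.

To bound the variance, put $m_n=\max_j(a_j^2+b_j^2)\|\psi_j\|_2^2$. It is $o(1/n)$, since every level has $k\ge n$. For bounded $F$, Bessel's inequality bounds the variances of $\int FA_s$ and $\int FB_r$ by $m_n\|F\|_2^2$. It also gives
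$$\operatorname{Var}\int FA_sB_r\le2\sum_{i,j}a_i^2b_j^2\langle F\psi_i,\psi_j\rangle^2\le2m_n\|F\|_\infty^2\|A_s\|_2^2 .$$
Every gap is therefore $o_p(n^{-1/2})$.

Finally, add $\eta_r(f_r^\circ-\theta)q_r^\circ$ to the density of pattern $r$. This preserves its integral, all ideal imputers and the target. It changes the gap by $\eta_r\{\operatorname{Var}_{q_r^\circ}(f_r^\circ)+o(1)\}$. A choice $\eta_r=o_p(n^{-1/2})$ thus makes (2) exact. ∎

Let $\mathsf R_t$ be the following *reference* law of the data. Draw $\xi$, sample each type II pattern from $q_r^\circ+B_r$, and draw all other samples from the unperturbed path. Recall that $q_{r,t}=q_r^\circ$ for lost patterns.

**Lemma 2.** The total variation distance between $\mathsf R_t$ and the mixture over $\xi$ of the sampling laws of $\mathsf P_{t,\xi}$ tends to zero.

*Proof.* The type II samples have the same law under both, so we condition on them.

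*The posterior of the signs.* The likelihood of these samples factorizes over the signs, because supports within a level are disjoint. The signs therefore remain independent, with posterior means $\bar\xi_j$. For type I signs, $\bar\xi_j=0$.

For a type II sign, fix the other signs. Let $F_\pm$ be the joint density of that pattern's sample when $\xi_j=\pm1$. Then $\bar\xi_j=(F_+-F_-)/(F_++F_-)$, and so
$$E[\bar\xi_j^2\mid\xi_{-j}]=\frac12\int\frac{(F_+-F_-)^2}{F_++F_-}\le\int(\sqrt{F_+}-\sqrt{F_-})^2\le\frac{Cnb^2}{k}.$$
Let $\bar p$ be the perturbed complete-case density with $\xi$ replaced by $\bar\xi$. By orthogonality and $ab=n^{-1/2}$,
$$nE\|\bar p-p_t\|_{L^2(du\,d\mu)}^2\le C\sum_{\text{type II}}\frac{n^2a^2b^2}{k}=C\sum_{\text{type II}}\frac nk\to0 .$$
We may therefore replace $p_t$ by $\bar p$ in the conditional reference law.

*The second moment.* Put $\zeta=\xi-\bar\xi$. Index the remaining samples by $s$, with sizes $N_s$ and conditional reference densities $\pi_s$. Their perturbed densities have the form $\pi_s+\sum_j\zeta_jD_{s,j}$. Define the positive semidefinite matrix
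$$\Gamma_{ij}=\sum_sN_s\int D_{s,i}D_{s,j}/\pi_s .$$
Let $\zeta'$ be a conditionally independent copy of $\zeta$. Using $1+x\le e^x$, the conditional $\chi^2$-divergence satisfies $1+\chi^2\le E\exp(\zeta^\top\Gamma\zeta')$.

Each $\zeta_j$ is centered and lies in an interval of length two. Let $Z$ be a standard Gaussian vector. Two applications of Hoeffding's lemma give, when $\|\Gamma\|_{\rm op}<1$,
$$1+\chi^2\le Ee^{|\Gamma\zeta|^2/2}=Ee^{Z^\top\Gamma\zeta}\le Ee^{|\Gamma Z|^2/2}=\det(I-\Gamma^2)^{-1/2}.$$

The $\pi_s$ are bounded below and the $\psi_j$ are orthogonal. Hence $\Gamma$ is dominated by the diagonal matrix with entries $Cn(a_j^2+b_j^2\mathbf 1_{\text{type I}})\|\psi_j\|_2^2$. It follows that
$$\|\Gamma\|_F^2\le Cn^2\sum_{\text{levels}}\frac{a^4+b^4\mathbf 1_{\text{type I}}}{k}.$$
A type I pattern contributes $O(J^{-1}+J^{-2})$. A type II pattern contributes $o(1)$, since $a=o(n^{-1/4})$ and $k\ge n$. Thus $\chi^2\to0$, uniformly in the conditioning data. ∎

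### B.3 Conclusion

Honesty and the two lemmas give, for every fixed $t$,
$$\liminf_n\mathsf R_t(\theta_t\in C_n)\ge1-\alpha.\tag{8}$$
Under $\mathsf R_t$, the lost samples are independent of the rest, and their law does not depend on $t$. By (5), a Taylor expansion gives
$$\log\frac{d\mathsf R_t}{d\mathsf R_0}=tZ_n-\frac{t^2\Sigma}2+o_p(1),\qquad Z_n\Rightarrow N(0,\Sigma)\ \text{ under }\mathsf R_0 .\tag{9}$$

Moreover, $\mathsf R_0$ is within $o(1)$ in total variation of a mixture $\mathsf R_0'$ of sampling laws from $\mathcal N_n$. Indeed, its components have $p=p^\circ$, and only type II patterns have a nonzero gap. That gap is $\int f_r^\circ B_r=o_p(n^{-1/2})$, and we remove it as in Lemma 1. The total change in $w_r$ is $O(b)+o(n^{-1/2})=o(\rho_n)$.

**Part (a).** If the claim fails, then $\mathsf R_0(\sqrt n|C_n|>\ell)\to0$ along a subsequence. By (9) and contiguity, the same holds under every $\mathsf R_t$. By (8), the midpoint $\tilde\theta$ of $C_n$ then satisfies, along that subsequence,
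$$\limsup_n\mathsf R_t(\sqrt n|\tilde\theta-\theta_t|>\ell/2)\le\alpha\quad\text{for every }t.$$
Under (9), the local asymptotic minimax theorem [21, Theorem 3.11.5] states that every estimator satisfies
$$\sup_{I\text{ finite}}\liminf_n\max_{t\in I}\mathsf R_t(\sqrt n|\tilde\theta-\theta_t|>\ell/2)\ge P(|N(0,\Sigma)|>\ell/2).$$
The right side exceeds $\alpha$, which is a contradiction.

**Part (b).** By (8), (9) and the asymptotic Neyman–Pearson bound [22, Chapter 15],
$$\liminf_n\mathsf R_0'(\theta_t\in C_n)\ge\Phi(z_{1-\alpha}-|t|\sqrt\Sigma).$$
Also, $\sqrt n|C_n|=\Sigma\int\mathbf 1\{\theta_t\in C_n\}\,dt$. Apply Fatou's lemma and the identity $\int_0^\infty\Phi(z-x)\,dx=z\Phi(z)+\varphi(z)$.

**Part (c).** When $\rho_n=0$, all lost patterns have type I. By (7), every law used above satisfies $\|f_r-f_r^\circ\|_\infty\le C2^{Jd/4}n^{-1/2}$. It suffices to let $J\to\infty$ slowly enough that $2^{Jd/4}=o(\sqrt n\,\epsilon_n)$. ∎

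## Appendix C. Proof of Theorem 2

Constants here are uniform over $\mathcal M$. Fix a usable pattern, drop its index, and write $k=k_{l_0}$. Since $\omega\to\infty$ and $\omega\le n^{1/4}$, we have $k\to\infty$ and $k/n\to0$.

We use Whitney's inequality [23]: on a cube of side $x$, the function $f$ is uniformly within $C\|f\|_\beta x^\beta$ of a polynomial of degree at most $\lfloor\beta\rfloor$.

**Lemma 3.** The imputer satisfies $\Pi_{l_0}\hat f=\hat f$ and $\|\hat f\|_\infty\le C$. For every fixed $F\in L^2$,
$$E\|\hat f-f\|_2^2\le C(k^{-2\gamma}+k/n),\qquad E\langle\hat f-f,F\rangle^2\le C(k^{-2\gamma}+1/n)\|F\|_2^2 .$$

*Proof.* On a level-$l$ cube, $|\phi_I|^2\le Ck_l$, and the expected Gram matrix has spectrum in $[1/L,L]$. Each entry of the Gram matrix averages variables whose magnitudes and variances are at most $Ck_l$. By Bernstein's inequality, the cube fails to be regular with probability at most $Ce^{-cn/k_l}$.

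Let $\hat l(u)$ be the selected level, with $\hat l=-1$ if there is none. It is constant on level-$l_0$ cubes, so $\Pi_{l_0}\hat f=\hat f$. Selecting level $l_0-i$ with $i\ge1$ requires the next finer cube to be irregular. Therefore
$$P(\hat l(u)=l_0-i)\le Ce^{-c2^i},\qquad i\ge0.\tag{10}$$

Write $\hat f(u)=\sum_iW_i(u)Y_i$, where the weights depend only on the masked training features. A regular level-$l$ cube contains at most $Cn/k_l$ training rows, and each has weight at most $Ck_l/n$ in absolute value. Hence
$$\sum_i|W_i(u)|\le C,\qquad \sum_iW_i(u)^2\le\frac{Ck}n,\qquad \int_{\{\hat l=l\}}|W_i|\le\frac Cn .\tag{11}$$
In particular, $\hat f$ is bounded.

The weights reproduce polynomials. By Whitney's inequality, the conditional bias at $u$ is at most $C2^{-\beta\hat l(u)}$, and this bound also holds when $\hat l=-1$. By (10), the expected squared $L^2$ norm of the bias is at most $Ck^{-2\gamma}$. Together with (11), this proves the first inequality.

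For the second, split the noise term according to the selected level. By Cauchy–Schwarz and (11), the conditional variance of the level-$l$ piece is at most
$$\sum_i\Big(\int_{\{\hat l=l\}}W_iF\Big)^2\le\frac Cn\int_{\{\hat l=l\}}F^2.$$
Take expectations and sum the square roots using (10). The noise term has root mean square at most $C\|F\|_2/\sqrt n$. The bias term is bounded by Cauchy–Schwarz. ∎

**Lemma 4.** We have $\tau\le C\|\delta\|_2^2$, and
$$E\langle\hat f-f,\delta\rangle^2\le Ck^{-2\bar\gamma}\tau,\qquad \operatorname{Var}(\hat\tau)\le C(\tau/n+k/n^2).$$

*Proof.* Both displayed bounds rest on
$$\sum_{l\ge l_0}(k/k_l)^{\bar\gamma-1/4}\le C,\tag{12}$$
which holds because $\bar\gamma>1/4$.

Since $\Pi_{l_0}\hat f=\hat f$,
$$\langle\hat f-f,\delta\rangle=\langle\hat f-f,\Pi_{l_0}\delta\rangle-\sum_{l>l_0}\langle(\Pi_l-\Pi_{l-1})f,\Pi_l\delta\rangle.$$
Whitney's inequality gives $\|(\Pi_l-\Pi_{l-1})f\|_2\le Ck_l^{-\gamma}$. Also $n^{-1/2}\le k^{-\bar\gamma}$. By Lemma 3, the root mean square of the left side is therefore at most
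$$C\sum_{l\ge l_0}k_l^{-\bar\gamma}\|\Pi_l\delta\|_2\le Ck^{-\bar\gamma}\sqrt\tau .$$
The last step uses Cauchy–Schwarz, (12), and $\tau=\sum_{l\ge l_0}(k/k_l)^{\bar\gamma+1/4}\|\Pi_l\delta\|_2^2$.

The operator $H$ is positive and has bounded norm. Thus $\tau\le C\|\delta\|_2^2$ and $\|H\delta\|_2^2\le C\tau$. Since $\Pi_l$ has rank at most $Ck_l$, (12) also gives $\|H\|_{\rm HS}\le C\sqrt k$.

In the Hoeffding decomposition of $\hat\tau-\tau$, the linear part is the centered version of
$$2\,\mathbb P_{\tilde N_r}(H\delta)-2\,\mathbb P_n(v\,H\delta).$$
Its variance is at most $C\tau/n$. The three degenerate parts have variance at most $C\|H\|_{\rm HS}^2/n^2$, because $v$ and the densities are bounded. ∎

**Proof of the theorem.** Take any sequence of laws in $\mathcal M$, and write $g_r^v=Y-v_r(Y-f_r)$. It suffices to argue along subsequences on which the following quantities converge:

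- the covariance matrix of $(Y,(g_r^v)_{r\in G})$;
- the variances $\operatorname{Var}_{q_r}(f_r)$;
- the ratios $\tau_r/\bar\tau_r$, with limits $x_r\in[0,\infty]$.

*The weights have a deterministic limit.* Since $\bar\tau_r\ge\omega n^{-1/2}$ and $k\le n$, Lemma 4 and Chebyshev's inequality give $\hat\tau_r/\bar\tau_r\to x_r$ in probability. Hence each $\hat\chi_r$ converges to a constant.

By Lemma 3 and cross-fitting, the coefficients of $\hat\Sigma(\cdot)$ converge in probability. The limit $\Sigma_\infty(\cdot)$ is the limit of the objective in (4), with $g_r^v$ in place of $g_r$. By (1), it is strictly convex and everywhere positive. The constraint boxes converge as well, so $\hat\lambda$ converges in probability to a deterministic $\lambda^\infty$.

*The remaining bias is negligible.* If $x_r=\infty$, then $\hat\lambda_r=0$ with probability tending to one. If $x_r<\infty$, Lemma 4 gives, for each fold,
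$$nE\langle\hat f_r-f_r,\delta\rangle^2=O(nk^{-2\bar\gamma}\bar\tau_r)=O(\omega^{\bar\gamma-1})\to0.\tag{13}$$

Replacing $(\hat f_r,\hat g_r)$ by $(f_r,g_r^v)$ changes the correction for pattern $r$ by
$$\mathbb P_{\tilde N_r}(\hat f_r-f_r)-\mathbb P_n\{v_r(\hat f_r-f_r)\}.$$
Up to $O(1/n)$, this is the average of the same expression over the $K$ folds. Given its training rows, each fold's term has mean $\langle\hat f_r-f_r,\delta\rangle$ and variance at most $C\|\hat f_r-f_r\|_2^2/n$. By (13) and Lemma 3, the change is $o_p(n^{-1/2})$ whenever $x_r<\infty$.

*Coverage.* We have $E_pg_r^v=\theta$ by the definition of $f_r$, and $E_{q_r}f_r=\theta$ by (2). It follows that
$$\hat\theta-\theta=\mathbb P_n\Big\{Y-\theta-\sum_r\lambda_r^\infty(g_r^v-\theta)\Big\}+\sum_r\lambda^\infty_r\,\mathbb P_{\tilde N_r}(f_r-\theta)+o_p(n^{-1/2}).$$
The summands are independent, centered and bounded. Therefore $\sqrt n(\hat\theta-\theta)\Rightarrow N(0,\Sigma_\infty(\lambda^\infty))$, and $\hat\Sigma(\hat\lambda)$ converges to this variance. Coverage tends to $1-\alpha$. The sequence of laws was arbitrary, so the convergence is uniform.

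*Length.* The choice $\lambda=0$ is always feasible, so the interval is never longer than the complete-case interval.

Now suppose $\|w_r-v_r\|_2\le\rho_n$ for all $r\in G$. Then $\tau_r\le C\rho_n^2=o(\bar\tau_r)$, so $\hat\chi_r\to1$. Also, $g_r^v-g_r\to0$ in $L^2(p)$.

The unconstrained minimizer of $\Sigma_\infty$ satisfies $\lambda_r^2/(L\nu_r)\le\Sigma_\infty(0)\le1/4$. It therefore lies inside the limiting box. Hence $\hat\Sigma(\hat\lambda)-\Sigma_{\mathsf P}(G)\to0$ in probability, which proves the length statement. ∎
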